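# A Strong Converse for Sequential Prediction of Binary Markov Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—The excess of a predictor is the expected number of errors it makes beyond those of a predictor that knows the source. For binary Markov sources of order $k$, with $S=2^k$ states, Merhav, Feder, and Gutman showed that the excess of the majority predictor is a lower bound for a fraction $2^{-S}$ of the sources. We show that, up to a lower-order term, it is a lower bound for a fraction that tends to one as $S$ grows. For every sample size $n$, the sources on which a given predictor saves $r$ errors over the majority predictor occupy a volume of at most $S/r$. The least excess attainable for most sources is $\frac S4\ln\min\{1+n/S,\,S^2\}+O(S)$, which is a counterpart of Rissanen's bound for the number of prediction errors.**

***Index Terms*—Universal prediction, Markov sources, majority predictor, strong converse, Kraft inequality.**

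## I. Introduction

In [1], Merhav, Feder, and Gutman studied the cost of not knowing the transition probabilities when guessing the next bit of a $k$th-order Markov source $\theta$. The majority predictor, which guesses the symbol seen more often in the current state, makes a finite expected number $C(\theta)$ of extra errors. Their main result [1, Theorem 2] is a converse. A source with $S=2^k$ states has $2^S$ *reflections*, obtained by interchanging the two symbol probabilities at some of the states, and every predictor pays at least $C(\theta)$ for one of them. This covers a fraction $2^{-S}$ of the class, which is below $10^{-9}$ already for $k=5$. A variant stated in [1] covers a fraction $1-2^{-S}$, but its constant is at most $C(\theta)/S$. Could some predictor, then, be much better than the majority predictor for nearly all sources?

The later work known to us does not answer this question. Kotłowski [2] proved that following the leader is minimax for stochastic experts with binary losses, and optimal among permutation-invariant strategies (see also [3]). For unrestricted strategies, these are worst-case or average statements. Hutter [4] and Frey, Manton, and Zhu [5] bounded the excess of Bayesian predictors from above. Koolen [6] characterized trade-offs between the regrets to different experts for individual sequences. In data compression, by contrast, lower bounds for most sources are classical [7], [8]. It is argued in [1] that no such bound can be expected for prediction errors, because a constant guess is optimal for half of the Bernoulli sources.

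In this paper, we show that this obstruction fades as the number of states grows. Theorem 1 bounds an exponential average of the excess over the reflections of a source. If the distances of the transition probabilities from $1/2$ are comparable, it gives the lower bound $(1-\epsilon)C(\theta)$ for all but a fraction $e^{-\Omega(\epsilon^2S)}$ of the reflections. The proof is a potential argument of the general kind used in on-line learning [9]. Its comparison of errors with minority counts is suggested by [1, Lemma 1].

Finally, we measure sets of sources by volume, as in [7], and determine the excess for most Markov sources to within $O(S)$, uniformly in the sample size. This requires bounds on hitting times. Skórski [10] obtained such bounds for sources of bounded bias. We need them for typical sources in the whole parameter cube, and for this we adapt Sabot's method [11] for random walks in Dirichlet environments.

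## II. A Lower Bound for Most Reflections of a Source

Consider a source with $S$ states and a known next-state function, $s_t=\nu(s_{t-1},x_t)$, whose graph is strongly connected. Given the past, $x_{t+1}=1$ with probability $\theta_{s_t}$. Bernoulli sources correspond to $S=1$. For Markov sources of order $k$, the state consists of the last $k$ bits. The parameter space is $\Theta=\{\theta\in(0,1)^S:\theta_s\ne1/2\text{ for all }s\}$. The initial state is fixed and known; a stationary initial state is treated in the Appendix. Define

$$\delta_s=|2\theta_s-1|,\qquad \lambda_s=\ln\frac{1+\delta_s}{1-\delta_s},\qquad c_s=\frac1{2\delta_s},$$

and let $C(\theta)=\sum_sc_s$ and $V(\theta)=\sum_sc_s^2$. We call $\delta_s$ the *margin* at $s$. The reflection set $G(\theta)$ consists of the $2^S$ sources with the same margins as $\theta$.

A predictor $f$, possibly randomized, produces a guess $\hat x_{t+1}$ from $x_1,\dots,x_t$. Let $n_e(f)$ be its number of errors in $n$ steps, and let $f^\theta$ be the predictor that always guesses the more probable symbol. Guessing the other symbol at state $s$ raises the conditional error probability by $\delta_s$. Hence the *excess* of $f$ is

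$$\rho_n(f,\theta)\triangleq E_\theta n_e(f)-E_\theta n_e(f^\theta)=\sum_s\rho^s_n(f,\theta),\tag{1}$$

where $\rho_n^s$ is $\delta_s$ times the expected number of disagreements with $f^\theta$ at state $s$. These quantities are nonnegative and nondecreasing in $n$. Their limits are denoted by $\rho$ and $\rho^s$.

The majority predictor $f^*$ guesses the symbol emitted more often so far from the current state, and resolves ties with a fair coin. The *gain* of $f$ is $\Gamma_n(f,\theta)=\rho_n(f^*,\theta)-\rho_n(f,\theta)$, and $\Gamma^s_n$ is the part due to state $s$.

*Theorem 1:* Let $\theta\in\Theta$.

a) For every predictor $f$ and every $\beta>0$,

$$2^{-S}\sum_{\theta'\in G(\theta)}e^{-\beta\rho(f,\theta')}\le\prod_s\left[1+\min\left\{1,\frac{\tanh(\beta/2)}{\delta_s}\right\}\right]^{-1}.\tag{2}$$

Moreover, for every $n\le\infty$ and every $r>0$,

$$2^{-S}\,\bigl|\{\theta'\in G(\theta):\Gamma_n(f,\theta')\ge r\}\bigr|\le\exp\left[-\frac{r^2}{2V(\theta)}\right].\tag{3}$$

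b) The majority predictor satisfies $\rho(f^*,\theta')=C(\theta)$ for every $\theta'\in G(\theta)$.

Part b) is the Bernoulli constant of [1] summed over the states, and the new content is part a). Letting $\beta\to0$ in (2) shows that the average excess over $G(\theta)$ is at least $C(\theta)$, which gives the converse of [1]. To see the improvement, suppose that the margins lie within a factor $a$ of one another. Then $C^2/V\ge S/a$, and (3) shows that

$$\rho(f,\theta')>(1-\epsilon)\,C(\theta)$$

for all but a fraction $\exp[-\epsilon^2S/(2a)]$ of $G(\theta)$. For Markov sources, this fraction is doubly exponentially small in $k$. The bound applies even to predictors that know the margins.

*Proof of Theorem 1:* We begin with part b). Generate the source by attaching to each state an independent list of i.i.d. symbols, which are emitted on successive visits. Every state is visited infinitely often with probability one.

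Fix a state, omit its subscript, and put $p=(1+\delta)/2$ and $q=1-p$. Let $Y_i$ be the lead of the more probable symbol among the first $i$ entries of the list. This is a random walk with upward probability $p$, and its expected number of visits to the integer $j$ is $\delta^{-1}\min\{1,e^{\lambda j}\}$. Therefore, a rule that disagrees with $f^\theta$ with probability $d(j)$ whenever the lead is $j$ has

$$\rho^s=\sum_jd(j)\min\{1,e^{\lambda j}\}.\tag{4}$$

For $f^*$ this equals $\frac12+q/\delta=c_s$, which proves b).

We record one more property of the walk. The process $e^{-\lambda Y_i/2}$ is a supermartingale with mean $(1-\delta^2)^{i/2}$. By the maximal inequality, $L\triangleq1+\max\{i:Y_i\le0\}$ satisfies

$$P\{L>j\}\le(1-\delta^2)^{j/2},\qquad EL^2=\sum_{j\ge0}(2j+1)P\{L>j\}\le\frac8{\delta^4}.\tag{5}$$

For part a), first consider a single state. Let $0\le\beta\le\lambda$ and $\tau=\tanh(\beta/2)$, so that $\tau\le\delta$. Put $\kappa=(\delta-\tau)/(\delta+\tau)$. Substituting $e^\beta=(1+\tau)/(1-\tau)$ gives

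$$\kappa(e^\beta p-q)=p-e^\beta q\ge0.\tag{6}$$

When the two symbols have occurred $M$ and $m$ times, with $M\ge m$, define the potential

$$\psi(M,m)=e^{\beta m}\left(p^Mq^m+\kappa\,p^mq^M\right).$$

Given a guess, let $\psi_{\rm c}$ be the next value of the potential if the guess is correct, and $\psi_{\rm e}$ its next value otherwise. We claim that either guess satisfies

$$\psi_{\rm c}+e^{-\beta}\psi_{\rm e}\le\psi(M,m).\tag{7}$$

If $M=m$, then $\psi_{\rm c}=\psi_{\rm e}=(e^\beta pq)^m(p+\kappa q)$. By (6), $e^{-\beta}(p+\kappa q)=q+\kappa p$, so (7) holds with equality.

If $M>m$, put $A=e^{\beta m}p^Mq^m$ and $B=e^{\beta m}p^mq^M$. The two possible next values are

$$\psi_+=\psi(M+1,m)=pA+\kappa qB,\qquad \psi_-=\psi(M,m+1)=e^\beta(qA+\kappa pB).$$

The majority guess gives $\psi_++e^{-\beta}\psi_-=A+\kappa B=\psi(M,m)$. The minority guess gives less by $(1-e^{-\beta})(\psi_+-\psi_-)$. By (6), $\psi_+-\psi_-=(p-e^\beta q)(A-B)\ge0$. This proves (7).

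Now consider all the states, with parameters $\beta_s\in[0,\lambda_s]$ and the corresponding $\tau_s,\kappa_s,\psi_s$. Let $f$ be deterministic. For $\boldsymbol x\in\{0,1\}^n$, let $M_s\ge m_s$ be the symbol counts at state $s$, and let $e_s$ be the number of errors made there. Appending a symbol to $\boldsymbol x$ changes only one factor of $\prod_se^{-\beta_se_s}\psi_s(M_s,m_s)$, and $\boldsymbol x$ determines which one. By (7), the sum of this product over $\boldsymbol x$ is nonincreasing in $n$. Its value at $n=0$ is $\prod_s(1+\kappa_s)$. Discarding the second term of each potential, we obtain

$$\sum_{\boldsymbol x}\prod_sp_s^{M_s}q_s^{m_s}e^{-\beta_s(e_s-m_s)}\le\prod_s\frac2{1+\tau_s/\delta_s}.\tag{8}$$

For a randomized predictor, we average (8) over its randomization.

Let $F_n(\theta')$ be the set of sequences in which, at every state, the symbol favored by $\theta'$ has a strict majority. These sets are disjoint for distinct $\theta'\in G(\theta)$. On $F_n(\theta')$, the product $\prod_sp_s^{M_s}q_s^{m_s}$ equals $P_{\theta'}(\boldsymbol x)$, and $m_s$ equals the number $e'_s$ of errors of $f^{\theta'}$ at $s$. Put $X_n=\sum_s\beta_s(e_s-e'_s)$. By Jensen's inequality, the left side of (8) is at least

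$$\sum_{\theta'\in G(\theta)}P_{\theta'}\{F_n(\theta')\}\exp\bigl(-E_{\theta'}[X_n\mid F_n(\theta')]\bigr).$$

Every state can be reached from every other within $S$ steps. Hence each state receives a number of visits linear in $n$, except with exponentially small probability. By (5), $1-P_{\theta'}\{F_n(\theta')\}$ is then exponentially small as well. Also, $|X_n|\le n\max_s\beta_s$ and $E_{\theta'}X_n=\sum_s\beta_s\rho_n^s(f,\theta')$. Letting $n\to\infty$ therefore yields, with the convention $0\cdot\infty=0$,

$$2^{-S}\sum_{\theta'\in G(\theta)}\exp\Bigl[-\sum_s\beta_s\rho^s(f,\theta')\Bigr]\le\prod_s\frac1{1+\tau_s/\delta_s}.\tag{9}$$

Since $\rho^s\ge0$, the choice $\beta_s=\min\{\beta,\lambda_s\}$ proves (2).

To prove (3), note that for $u\ge1$ and $b\ge0$,

$$\frac d{db}\ln(1+u\tanh b)=\frac{u(1-\tanh^2b)}{1+u\tanh b}\ge u(1-u\tanh b)\ge u-u^2b.$$

Thus $\ln(1+u\tanh b)\ge ub-(ub)^2/2$. The right side is also at most $1/2<\ln2$. Taking $u=1/\delta_s$ and $b=\beta/2$, we find that the factor for state $s$ in (2) is at most $\exp(-\beta c_s+\beta^2c_s^2/2)$.

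Let $f'$ follow $f$ for $n$ steps and $f^*$ afterwards. The guesses of $f^*$ do not depend on earlier guesses, so $\rho^s(f',\theta')=c_s-\Gamma_n^s(f,\theta')$. For any set $J$ of states, apply (9) to $f'$, with $\beta_s=\min\{\beta,\lambda_s\}$ on $J$ and $\beta_s=0$ elsewhere. This gives

$$2^{-S}\sum_{\theta'\in G(\theta)}\exp\Bigl[\beta\sum_{s\in J}\Gamma^s_n(f,\theta')\Bigr]\le\exp\Bigl[\frac{\beta^2}2\sum_{s\in J}c_s^2\Bigr].\tag{10}$$

Markov's inequality, with $J$ the set of all states and $\beta=r/V(\theta)$, now gives (3). □

Theorem 1 is sharp in two respects. For an integer $b\ge0$, let $f_b$ guess 1 unless zeros lead by more than $b$ at the current state. By (4), its excess at $s$ is $e^{-\lambda_sb}(c_s-\frac12)$ if $\theta_s>1/2$, and $b+c_s+\frac12$ otherwise.

1) Over $G(\theta)$, the limiting gain of $f_0$ is distributed as a sum of $S$ independent fair variables $\pm\frac12$. Thus a gain of order $\sqrt S$ is attainable on a fixed fraction of the reflections. When the margins are bounded away from zero, (3) excludes any larger order.

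2) Suppose that all margins equal a fixed $\delta$. At $\beta=\lambda$, (2) becomes a Kraft inequality,
$$\sum_{\theta'\in G(\theta)}e^{-\lambda\rho(f,\theta')}\le1.$$
Hence, among any $N$ reflections, one has excess at least $\lambda^{-1}\ln N$. Now take the $N=\binom Sj\ge(S/j)^j$ reflections in which exactly $j\ge1$ states favor 0, and let $b=\lceil\lambda^{-1}\ln(S/j)\rceil$. On each of them, $f_b$ has excess at most $\lambda^{-1}j\ln(S/j)+j(1+1/\delta)$. The bound $\lambda^{-1}\ln N$ is therefore asymptotically exact as $S/j\to\infty$.

We do not claim that the exponent in (3) is exact between these two extremes.

## III. A Lower Bound for Most of the Parameter Space

We now measure sets of sources by their Lebesgue volume, denoted by Vol, and write $\mathbf E$ for the integral over $\Theta$. Under this measure, the margins are independent and uniform on $(0,1)$. Given the margins, the source is uniform on its reflection set.

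*Theorem 2:*

a) For every predictor $f$, every $n$, and every $r>0$,

$$\mathrm{Vol}\{\theta:\Gamma_n(f,\theta)\ge r\}\le\min\left\{\frac Sr,\ 5\left(\frac{nS^2}{r^5}\right)^{1/3}\right\},\tag{11}$$

$$\mathrm{Vol}\{\theta:\rho(f,\theta)\le r\}\le\exp\left(-\tfrac14Se^{-2r/S}\right).\tag{12}$$

b) For $2S\le r\le\frac S2\ln S$, the majority predictor satisfies

$$\mathrm{Vol}\{\theta:\rho(f^*,\theta)\le r\}\ge\tfrac12\exp\left(-15Se^{-2r/S}\right).$$

By (11), the gain attainable on a fixed positive volume is $O(S)$ for every $n$, and it is $o(S)$ when $n=o(S^3)$. By (12), every predictor has limiting excess above $(1-\epsilon)\frac S2\ln S$ outside a volume $\exp(-S^\epsilon/4)$. Part b) shows that the exponent in (12) has the right order.

The states with small margins are handled by the following lemma, which is proved in the Appendix.

*Lemma 1:* For $\eta>0$, let $U_\eta=\sum_{s:\delta_s<\eta}\rho^s_n(f^*,\theta)$. Then $\mathbf EU_\eta\le16\eta^2n$.

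*Proof of Theorem 2:* Let $J_\eta=\{s:\delta_s\ge\eta\}$. Then

$$\mathbf E\sum_{s\in J_\eta}c_s^2\le\frac S{4\eta}.\tag{13}$$

Condition on the margins and apply Markov's inequality to (10), as in the proof of (3). Using $e^{-x}\le1/(ex)$ and then (13), we get

$$\mathrm{Vol}\Bigl\{\sum_{s\in J_\eta}\Gamma^s_n\ge r\Bigr\}\le\frac S{2e\eta r^2}.\tag{14}$$

Outside a volume $S\eta$, the set $J_\eta$ contains every state. Taking $\eta=1/(2r)$ bounds the left side of (11) by $(\frac12+\frac1e)S/r<S/r$.

Next, $\Gamma_n\le U_\eta+\sum_{s\in J_\eta}\Gamma_n^s$. By Lemma 1, and by (14) with $r/2$ in place of $r$,

$$\mathrm{Vol}\{\Gamma_n\ge r\}\le\frac{32\eta^2n}r+\frac{2S}{e\eta r^2}.$$

The choice $\eta=\frac14(S/(nr))^{1/3}$ completes the proof of (11), since $2+8/e<5$.

For (12), put $w=e^{-2r/S}$ and $\beta=-\ln(1-w)$. Then $\tau=\tanh(\beta/2)$ satisfies $w=2\tau/(1+\tau)$, and

$$\int_0^1\frac{d\delta}{1+\min\{1,\tau/\delta\}}=1-\frac\tau2-\tau\ln\frac1w.$$

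Integrating (2) and applying Markov's inequality gives

$$\frac1S\ln\mathrm{Vol}\{\rho\le r\}\le\left(\frac\beta2-\tau\right)\ln\frac1w-\frac\tau2.$$

The power series of $\tanh^{-1}$ gives $\beta/2-\tau\le\tau^3/[3(1-\tau^2)]$. Also, $\ln(1/w)\le1/w-1=(1-\tau)/(2\tau)$. The right side is therefore at most

$$\frac{\tau^2}{6(1+\tau)}-\frac\tau2\le-\frac\tau{2(1+\tau)}=-\frac w4.$$

For b), let $\eta=e^{2-2r/S}$, which lies in $[1/S,1/2]$. All margins are at least $\eta$ on a set of volume $(1-\eta)^S\ge e^{-2\eta S}$. Conditionally on this set, $C(\theta)$ has mean $S\ln(1/\eta)/[2(1-\eta)]\le r-S/2$ and variance at most $S/(4\eta)\le S^2/4$. By Cantelli's inequality, $C(\theta)\le r$ on at least half of the set. Since $2e^2<15$, part b) follows. □

For Markov sources, the excess can be evaluated at every sample size. Let $S=2^k$ and define

$$\Lambda(n,S)=\frac S4\ln\min\left\{1+\frac nS,\ S^2\right\}.$$

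*Theorem 3:* For every $\epsilon>0$ there is a constant $K$, depending only on $\epsilon$, such that the following statements hold for all orders $k\ge1$, all $n\ge1$, and every initial state.

a) Every predictor $f$ satisfies $\rho_n(f,\theta)\ge\Lambda(n,S)-KS$ outside a set of volume at most $\epsilon$.

b) The majority predictor satisfies $|\rho_n(f^*,\theta)-\Lambda(n,S)|\le KS$ outside a set of volume at most $\epsilon$.

The term $KS$ is negligible whenever $S\to\infty$ and $n/S\to\infty$. For $S\ll n\le S^3$, each parameter thus costs about $\frac14\ln(n/S)$ errors for most sources. This parallels the logarithmic cost per parameter in universal coding [7]. Unlike the coding cost, it stops growing near $n=S^3$, where the smallest margins, typically of order $1/S$, have been resolved.

The proof must show that most states are visited often enough. Let $T_s=\min\{t\ge0:s_t=s\}$ and $H_s=1+\max_zE_\theta[T_s\mid s_0=z]$. Note that $H_s$ does not depend on $\theta_s$. Call the states $0\cdots0$ and $1\cdots1$ *constant*. The next lemma is also proved in the Appendix.

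*Lemma 2:* There is an absolute constant $K_0$ such that $\mathbf E\ln^+(H_y/S)\le K_0$ for every $k$ and every nonconstant state $y$.

*Proof of Theorem 3:* Part a) follows from b) and (11), so we prove b). Write $X=O_P(S)$ if $\mathrm{Vol}\{|X|>KS\}\to0$ as $K\to\infty$, uniformly in $k$, $n$, and the initial state. Set $\eta=\max\{(1+n/S)^{-1/2},1/S\}$ and decompose

$$\rho_n(f^*,\theta)=\sum_{s\in J_\eta}c_s+U_\eta-W,\qquad W\triangleq\sum_{s\in J_\eta}\bigl[c_s-\rho_n^s(f^*,\theta)\bigr]\ge0.$$

The first sum has mean $\frac S2\ln(1/\eta)=\Lambda(n,S)$. By independence and (13), its variance is at most $S^2/4$. It remains to show that $U_\eta$ and $W$ are $O_P(S)$.

If $\eta=(1+n/S)^{-1/2}$, Lemma 1 gives $\mathbf EU_\eta\le16S$. If $\eta=1/S$, then $\rho_n^s(f^*,\theta)\le c_s$ gives

$$\mathbf E\sqrt{U_\eta}\le S\int_0^{1/S}(2\delta)^{-1/2}\,d\delta=\sqrt{2S}.$$

In both cases $U_\eta=O_P(S)$.

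If $n<S$, then $W\le S/(2\eta)\le S$. Assume therefore that $n\ge S$. Fix a state $s$, let $t_j$ be the time of the $j$th visit to it, and let $L$ be as in (5). The majority predictor can disagree with $f^\theta$ at $s$ only during the first $L$ visits. Condition on the whole list of symbols at $s$, which determines $L$. Whichever symbol is emitted, the expected time until the next visit is at most $H_s$. The same bound holds for the first visit, so the conditional mean of $t_L$ is at most $LH_s$. Consequently,

$$c_s-\rho^s_n(f^*,\theta)\le\delta_sE_\theta\bigl[L\cdot1\{t_L\ge n\}\bigr]\le\frac{\delta_sH_s\,E_\theta L^2}n\le\frac{8H_s}{n\delta_s^3}.$$

Integrate over $\theta_s$ with the other parameters fixed, so that $H_s$ is fixed. Since $\eta^{-2}\le2n/S$, the integrated contribution of $s$ to $W$ is at most

$$\int_\eta^1\min\left\{\frac1{2\delta},\frac{8H_s}{n\delta^3}\right\}d\delta\le\frac14+\frac14\ln^+\frac{16H_s}{n\eta^2}\le\frac14+\frac14\ln^+\frac{32H_s}S.$$

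By Lemma 2, this has bounded mean for every nonconstant state. Each of the two constant states contributes at most $\int_\eta^1(2\delta)^{-1}d\delta\le\frac12\ln S$. Hence $\mathbf EW=O(S)$, and Markov's inequality completes the proof. □

## Appendix

*Proof of Lemma 1:* Let $\zeta=1-1/(2n)$ and $Q_s=\sum_{t\ge0}\zeta^tP_\theta\{s_t=s\}$. Then $\sum_sQ_s=2n$. Since $\zeta^t\ge1/2$ for $t\le n$, we have $\rho_n^s\le2\delta_sQ_s$. Decomposing the path at its returns to $s$ gives

$$Q_s=\frac{E_\theta\zeta^{T_s}}{\theta_sa_1+(1-\theta_s)a_0},\qquad a_x=1-\zeta E_\theta[\zeta^{T_s}\mid s_0=\nu(s,x)]>0.$$

The numerator, $a_0$, and $a_1$ do not depend on $\theta_s$. The denominator never exceeds $\max\{a_0,a_1\}$, and it is at least a quarter of this value when $\delta_s\le1/2$. Hence $\mathbf E[Q_s1\{\delta_s<\eta\}]\le4\eta\,\mathbf EQ_s$ for $\eta\le1/2$. For larger $\eta$ this inequality is trivial. Summing over $s$ gives $\mathbf EU_\eta\le2\eta\cdot4\eta\cdot2n$. □

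*Proof of Lemma 2:* We use the following result of Sabot [11, Corollary 2(ii)].

> Consider a finite directed graph, with loops allowed, in which a vertex $y$ has no outgoing edges and is reachable from every vertex. Give the edges positive weights. Independently at each vertex other than $y$, draw the transition probabilities from the Dirichlet law whose parameters are the outgoing weights. Suppose that outgoing weight minus incoming weight is nonnegative at each such vertex, and is at least $\gamma>0$ at $z$. Let $g_z$ be the expected number of visits to $z$ before absorption at $y$, for the resulting chain started at $z$. Then $g_z$ is stochastically dominated by $1/\xi$, where $\xi$ has the beta law with parameters $(\gamma,\alpha_z-\gamma)$ and $\alpha_z$ is the outgoing weight at $z$.

The change of measure along a flow used below also follows [11]. The flow itself is specific to the Markov state graph.

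From any initial state, the expected number of visits to $z$ before $T_y$ is at most $g_z$. Thus

$$H_y\le1+\sum_{z\ne y}g_z.\tag{A.1}$$

Fix $z\ne y$. Consider the random path from $z$ that reads $k$ fair bits and then the $k$ bits of $y$, and let $\varphi(e)$ be its expected number of traversals of the edge $e$. Then $\varphi$ is a unit flow from $z$ to $y$. For $1\le j\le k$, the $j$th edge from either end of the path is uniform on a set of $2^j$ edges. Therefore,

$$\varphi(e)\le2,\qquad\sum_e\varphi(e)^2\le\Bigl(2\sum_{j\ge1}2^{-j/2}\Bigr)^2<25.$$

Call $z$ *good* if it is nonconstant and no path of length at most 5 leads from $z$ to $y$. At most 64 states $z\neq y$ are not good. For good $z$, we claim that $\varphi(e)\le7/8$. Neither $z$ nor $y$ has a loop, so no edge can occur in both of the first two positions, or in both of the last two. Each half of the path thus contributes at most $3/4$ to $\varphi(e)$. Moreover, no edge can occur both in the first three positions and in the last three, since this would give a path of length at most 5. So one of the halves contributes at most $1/8$, which proves the claim.

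Give each edge the weight $1+\gamma\varphi(e)$. Every state has two incoming and two outgoing edges. Hence outgoing minus incoming weight is $\gamma$ at $z$, and zero at every other state except $y$. Deleting the edges that leave $y$ can only increase these differences. Sabot's result therefore applies, with $2\le\alpha_z-\gamma\le2+3\gamma$. If $P'$ denotes the resulting law of $(\theta_v)_{v\ne y}$, then

$$P'\{g_z>x\}\le K_\gamma x^{-\gamma},$$

where $K_\gamma$ depends only on $\gamma$.

Let $a_v$ and $b_v$ be the values of $\gamma\varphi$ on the edges that leave $v$ with symbols 1 and 0, and let $\mathrm B$ be the beta function. The density of $P'$ is

$$R=\prod_{v\ne y}\frac{\theta_v^{a_v}(1-\theta_v)^{b_v}}{\mathrm B(1+a_v,1+b_v)}.$$

Suppose that $\varphi\le\bar\varphi$ and that $u>0$ satisfies $u\gamma\bar\varphi<1$. Then $\ln\mathbf ER^{-u}=\sum_{v\ne y}h(a_v,b_v)$, where

$$h(a,b)=\ln\mathrm B(1-ua,1-ub)+u\ln\mathrm B(1+a,1+b).$$

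The function $h$ is smooth on $[0,\gamma\bar\varphi]^2$, and both it and its gradient vanish at the origin. It is therefore at most a constant times $a^2+b^2$. Since $\sum_e\varphi(e)^2<25$, the integral $\mathbf ER^{-u}$ is bounded in terms of $\gamma,u,\bar\varphi$ alone. By Hölder's inequality,

$$\mathrm{Vol}\{g_z>x\}\le P'\{g_z>x\}^{\frac u{1+u}}\,(\mathbf ER^{-u})^{\frac1{1+u}}.$$

Take $(\gamma,u,\bar\varphi)=(18,\frac1{16},\frac78)$ for good $z$, and $(\frac14,1,2)$ for the others. For an absolute constant $K_1$, we obtain

$$\mathrm{Vol}\{g_z>x\}\le\begin{cases}K_1x^{-18/17},&z\text{ good},\\ K_1x^{-1/8},&\text{otherwise.}\end{cases}\tag{A.2}$$

By (A.1),

$$\ln^+\frac{H_y}S\le\frac1S\Bigl(1+\sum_{z\text{ good}}g_z\Bigr)+\sum_{z\text{ not good}}\ln(1+g_z).$$

The last sum has at most 64 terms, so the right side has bounded mean by (A.2). □

*A Stationary Initial State:* Suppose that $s_0$ is drawn from the stationary law $\mu=\mu_\theta$ and revealed to the predictor. Then $\rho_n$ is exactly the quantity $nR_n$ of [1]. It is a convex combination of the $S$ excesses for fixed initial states, so (2) and (3) hold with an additional factor $S$ on the right. We show that Theorem 3 holds unchanged.

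The bound on $W$ was uniform in the initial state. Lemma 1 also remains valid, because the expected number of visits to $s$ is $n\mu(s)$, and the mean return time $1/\mu(s)$ again has the form $\theta_sa_1+(1-\theta_s)a_0$. This proves part b).

For part a), let $\Gamma_n(z)$ be the gain from the initial state $z$, and put $D=\sum_z\mu(z)\ln(S\mu(z))$. Jensen's inequality gives

$$\frac{\Gamma_n}{\sqrt V}\le D+\ln\Bigl(\frac1S\sum_ze^{\Gamma_n(z)/\sqrt V}\Bigr).$$

By (10), the argument of the logarithm has mean at most $\sqrt e$. By (13), with $\eta$ a small multiple of $1/S$, we have $\sqrt V=O_P(S)$. It therefore suffices to show that $D=O_P(1)$.

For $k=1$, $D\le\ln2$. For $k\ge2$, choose a nonconstant $y$ with $\mathbf E\mu(y)\le2/S$, and set $g_y=1$. The ratio $\mu(z)/\mu(y)$ is the expected number of visits to $z$ in an excursion from $y$, so it is at most $g_z$. Hence

$$0\le D\le\ln(S\mu(y))+\mu(y)\sum_zg_z\ln g_z.$$

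The last sum is $O_P(S)$ by (A.2), and so $D=O_P(1)$. □

## References

[1] N. Merhav, M. Feder, and M. Gutman, "Some properties of sequential predictors for binary Markov sources," *IEEE Trans. Inform. Theory*, vol. 39, pp. 887–892, May 1993.

[2] W. Kotłowski, "On minimaxity of Follow the Leader strategy in the stochastic setting," in *Proc. Int. Conf. Algorithmic Learning Theory*, 2016.

[3] J. Hartline, A. Johnsen, and Y. Li, "Benchmark design and prior-independent optimization," arXiv:2001.10157, 2020.

[4] M. Hutter, "Optimality of universal Bayesian sequence prediction for general loss and alphabet," *J. Mach. Learn. Res.*, vol. 4, pp. 971–1000, 2003.

[5] M. Frey, J. H. Manton, and J. Zhu, "Online prediction of stochastic sequences with high probability regret bounds," arXiv:2602.16236, 2026.

[6] W. M. Koolen, "The Pareto regret frontier," in *Advances in Neural Information Processing Systems*, 2013, pp. 863–871.

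[7] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inform. Theory*, vol. IT-30, pp. 629–636, July 1984.

[8] N. Merhav and M. Feder, "A strong version of the redundancy-capacity theorem of universal coding," *IEEE Trans. Inform. Theory*, vol. 41, pp. 714–722, May 1995.

[9] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games.* Cambridge, U.K.: Cambridge Univ. Press, 2006.

[10] M. Skórski, "Learning finite-memory binary sources," arXiv:2610.40845, 2026.

[11] C. Sabot, "Random walks in random Dirichlet environment are transient in dimension $d\ge3$," *Probab. Theory Related Fields*, vol. 151, pp. 297–317, 2011. (Numbering as in arXiv:0811.4285.)
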